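# The Greedy Intermixed Iteration for Equilibrium Problems and Variational Inequality Problems with a Lipschitz Uniform P-Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suwannaut's general intermixed iteration couples two sequences through contractions. We modify it so that only the sequence with the larger residual moves. For slowly varying controls, we prove strong convergence in Hilbert spaces whenever the coupling operator is a Lipschitz uniform P-function, for any finite number of sequences. The coupling may be non-monotone and arbitrarily large. If steps are repeated, slow variation is not needed. Among Lipschitz couplings, the P-condition is necessary and sufficient for the limit problem to be uniformly well posed. We also show that, with small steps and a non-self-adjoint strongly positive operator, the original iteration can diverge under this condition.

**MSC:** 47H09; 47J25; 90C33

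**Keywords:** equilibrium problem; variational inequality problem; intermixed iteration; uniform P-function; Gauss–Southwell rule

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The *equilibrium problem* [1] of $F:C\times C\to\mathbb R$ and the *variational inequality problem* of $B:C\to H$ have the solution sets
$$EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\qquad VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$

In 2015, Yao, Kang and Li [2] introduced the intermixed algorithm, in which each of two sequences supplies the viscosity term of the other. In 2018, Suwannaut [3] adapted it to equilibrium problems. In 2020, Suwannaut [4] studied the *general intermixed iteration*
$$\begin{aligned}x_{n+1}&=(1-\beta_n)x_n+\beta_nP_C\big(\alpha_n\gamma f(y_n)+(I-\alpha_nA)u_n\big),\\ y_{n+1}&=(1-\beta_n)y_n+\beta_nP_C\big(\alpha_n\gamma g(x_n)+(I-\alpha_nA)v_n\big).\end{aligned}\tag{1.1}$$
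Here $u_n$ is a resolvent step from $x_n$ for equilibrium problems with solution set $\Omega_1$. Likewise, $v_n$ is a projection step from $y_n$ for variational inequalities with solution set $\Omega_2$. The bounded linear operator $A$ is *strongly positive*: $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ with $\bar\gamma>0$. The strong convergence theorem [4, Theorem 3.1] assumes that $f,g$ are contractions whose constants satisfy
$$\gamma\max\{\rho_1,\rho_2\}<\bar\gamma.\tag{1.2}$$

We ask how far (1.2) can be weakened, and we allow $m$ sequences. For $z=(z^1,\dots,z^m)\in H^m$ put $|z|=\max_i\|z^i\|$. Given $f_i:C^m\to H$, define the *coupling operator* $G=(G_1,\dots,G_m)$ by
$$G_iz=Az^i-\gamma f_i(z).$$
In (1.1) we have $m=2$, $f_1(x,y)=f(y)$ and $f_2(x,y)=g(x)$. The limit problem is to find $z_*\in\Omega_1\times\dots\times\Omega_m$ such that
$$\langle G_iz_*,\,x-z_*^i\rangle\ge0\qquad\forall x\in\Omega_i,\quad i=1,\dots,m.\tag{1.3}$$

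Under (1.2), $G$ is strongly monotone on the product space. Hence (1.1) belongs to the viscosity and hybrid steepest descent methods of Moudafi [5], Yamada [6] and Marino and Xu [7]. See Saejung [8] for the product space view of intermixed methods. Weighting the factors, as Rosen did for games [9], extends this approach to every $G$ that is strongly monotone in a weighted inner product.

Later work relaxes the controls and the lower-level operators while keeping a contraction [10, 11]. The recent hierarchical methods of [12, 13] assume a monotone or strongly monotone outer operator. We use the following condition instead.

**Definition 1.1.** $G$ is a *uniform P-function* if there is $\mu>0$ such that
$$\max_{1\le i\le m}\langle G_iz-G_i\tilde z,\ z^i-\tilde z^i\rangle\ge\mu|z-\tilde z|^2\qquad\forall z,\tilde z\in C^m.\tag{P}$$

The maximizing index may change with the pair of points, so (P) does not imply monotonicity. This is a classical condition for existence, uniqueness and stability on finite-dimensional product sets [14, 15, 16]. For linear equations with a P-matrix, Fisher and Fuller [17] obtain convergence by assigning the coordinates different speeds, tuned to the matrix. We know of no earlier convergence theorem under (P) for a viscosity method whose constraint sets are accessible only through fixed point operators.

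Our method is the *greedy intermixed iteration*. It computes both projections in (1.1), applies the update to the sequence that is farther from its projection, and leaves the other sequence unchanged. This is the Gauss–Southwell rule; see [18] for its theory for positive definite matrices and H-matrices. The rule needs no knowledge of $\mu$ or of the Lipschitz constants of the coupling.

**Remark 1.2.** Our formulation differs from that of [4] in three further respects.

1. The limit is described by (1.3). The formulas printed in [4] interchange the arguments of $A$, as one sees by taking constant $f,g$ and $\Omega_1=\Omega_2=H$.
2. The set $EP(\sum_ka_kF_k)$ can be larger than $\bigcap_kEP(F_k)\neq\emptyset$; see [19]. An example is $F_1=-F_2=\langle Jx,y-x\rangle$ with equal weights, where $J$ is a quarter turn of the plane. We therefore average the resolvents. Applying our scheme to the single bifunction $\sum_ka_kF_k$ recovers the step $u_n$ of [4].
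3. The weights of the variational inequalities are kept away from zero, so that none of them fades out.

Theorem 3.1 proves strong convergence for Lipschitz couplings satisfying (P), under a slow variation condition of the type introduced by Lions [20]. That condition allows $\alpha_n=(n+1)^{-s}$ for $0<s<1$, but not for $s=1$. Corollary 3.3 removes it by repeating steps. Theorem 3.4 shows that (P) characterizes uniform well-posedness. Section 4 shows that the greedy rule cannot be replaced by simultaneous updating.

## 2. Preliminaries

A mapping $B:C\to H$ is *$\delta$-inverse strongly monotone*, where $\delta>0$, if $\langle Bx-By,x-y\rangle\ge\delta\|Bx-By\|^2$ for all $x,y\in C$. Bifunctions are assumed to satisfy the following, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

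**Lemma 2.1** ([1, 21]). *For $r>0$ and $x\in H$ there is exactly one $u=T_r^Fx\in C$ with $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and $Fix(T_r^F)=EP(F)$.*

We also use the demiclosedness principle [22]: if $W:C\to H$ is nonexpansive, $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Wx_n\to0$, then $Wx=x$.

**Definition 2.2.** Let $\Theta$ be a compact subset of a Euclidean space. A family of mappings $W_\theta:C\to C$, $\theta\in\Theta$, is *admissible for* $\Omega\ne\emptyset$ if $Fix(W_\theta)=\Omega$ for every $\theta$ and there are $\chi,\kappa>0$ such that
$$\|W_\theta x-W_\theta y\|^2\le\|x-y\|^2-\chi\|(x-y)-(W_\theta x-W_\theta y)\|^2,\tag{2.1}$$
$$\|W_\theta x-W_{\theta'}x\|\le\kappa\|\theta-\theta'\|(1+\|x\|)\tag{2.2}$$
for all $x,y\in C$ and $\theta,\theta'\in\Theta$. The set $\Omega$ is then closed and convex.

**Lemma 2.3.** *Let $0<\epsilon<1$. The following families are admissible, provided that the stated set $\Omega$ is nonempty.*

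*(i) $W_r=\sum_{k=1}^Na_kT_r^{F_k}$ for $r\in[\epsilon,1/\epsilon]$, with $\Omega=\bigcap_kEP(F_k)$. Here $a_k>0$ and $\sum_ka_k=1$.*

*(ii) $W_b=P_C(I-\lambda\sum_{j=1}^{\bar N}b^jB_j)$ for $b^j\ge\epsilon$ and $\sum_jb^j=1$, with $\Omega=\bigcap_jVI(C,B_j)$. Here each $B_j$ is $\delta$-inverse strongly monotone and $0<\lambda<2\delta$.*

*Proof.* These facts are standard, and we recall the arguments. Fix $p\in\Omega$.

(i) Each resolvent satisfies (2.1) with $\chi=1$, and convex combinations preserve this inequality. Points of $\Omega$ are fixed. Conversely, if $W_rx=x$, then
$$\|x-p\|^2\le\|x-p\|^2-\sum_ka_k\|x-T_r^{F_k}x\|^2,$$
so $x\in\Omega$. For $u=T_r^{F_k}x$ and $u'=T_s^{F_k}x$, (A2) gives $\langle u'-u,(u-x)/r-(u'-x)/s\rangle\ge0$. Hence
$$\|u'-u\|\le|s/r-1|\,\|u-x\|\le\epsilon^{-1}|s-r|\,\|x-p\|,$$
which yields (2.2).

(ii) The mapping $B=\sum_jb^jB_j$ is $\delta$-inverse strongly monotone. Put $d=x-y$, $e=W_bx-W_by$ and $h=\lambda(Bx-By)$. Firm nonexpansiveness of $P_C$ gives
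$$\|e\|^2\le\|d\|^2-\Big(\frac{2\delta}\lambda-1\Big)\|h\|^2-\|d-h-e\|^2\le\|d\|^2-\Big(1-\frac\lambda{2\delta}\Big)\|d-e\|^2.$$
The linear growth of the $B_j$ gives (2.2). Also $\Omega\subseteq VI(C,B)=Fix(W_b)$. If $x\in VI(C,B)$, then
$$0\ge\langle Bx,x-p\rangle\ge\sum_jb^j\big(\langle B_jp,x-p\rangle+\delta\|B_jx-B_jp\|^2\big).$$
Every term is nonnegative, so every term vanishes. Thus $\langle B_jx,y-x\rangle=\langle B_jp,y-p\rangle\ge0$ for all $y\in C$ and all $j$. ∎

For the rest of this section, $A$ is any bounded linear operator, $\gamma>0$, each $f_i$ is $\rho$-Lipschitz for $|\cdot|$, and (P) holds. Put $L=\|A\|+\gamma\rho$, which is a Lipschitz constant of $G$.

Let $C_i\subseteq C$ be nonempty, closed and convex, and let $W_i:C\to C$ satisfy (2.1) with a common $\chi$. For $\alpha>0$ and $z\in D=C_1\times\dots\times C_m$, define
$$\Phi_iz=P_{C_i}\big(\alpha\gamma f_i(z)+(I-\alpha A)W_iz^i\big),\qquad Rz=z-\Phi z.\tag{2.3}$$

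**Lemma 2.4.** *Let $z,\tilde z\in D$, $d=z-\tilde z$ and $\Lambda=(1+4/\chi)L^2$. Then:*

*(i) $\|\Phi_iz-\Phi_i\tilde z\|\le\|d^i\|+\alpha L|d|$ for every $i$;*

*(ii) $\|\Phi_iz-\Phi_i\tilde z\|^2\le\|d^i\|^2-2\alpha\langle G_iz-G_i\tilde z,d^i\rangle+\Lambda\alpha^2|d|^2$ for every $i$;*

*(iii) if $\alpha\le\mu/\Lambda$, then $\alpha\mu|d|\le2|Rz-R\tilde z|$.*

*Proof.* Put $e=W_iz^i-W_i\tilde z^i$, $s=\|e-d^i\|$ and $h=Ae-\gamma(f_i(z)-f_i(\tilde z))$. Then $\|h\|\le L|d|$ and $\|\Phi_iz-\Phi_i\tilde z\|\le\|e-\alpha h\|$. This gives (i).

Since $\|h-(G_iz-G_i\tilde z)\|\le Ls$, we have $\langle h,e\rangle\ge\langle G_iz-G_i\tilde z,d^i\rangle-2L|d|s$. By (2.1),
$$\|e-\alpha h\|^2\le\|d^i\|^2-\chi s^2+4\alpha L|d|s-2\alpha\langle G_iz-G_i\tilde z,d^i\rangle+\alpha^2L^2|d|^2.$$
Maximizing over $s$ gives (ii).

For (iii), choose $i$ by (P). Then (ii) gives
$$\alpha\mu|d|^2\le\|d^i\|^2-\|\Phi_iz-\Phi_i\tilde z\|^2\le2|d|\,\|R_iz-R_i\tilde z\|.\qquad∎$$

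Fix $0<\tau\le\upsilon<1$. A *greedy run of length $K$ with error $E\ge0$* consists of points $z_0,\dots,z_K\in D$ and vectors $w_0,\dots,w_K\in H^m$ with $|w_k-Rz_k|\le E$, subject to the following rule. For each $k<K$ there are an index $i_k$ and a number $\beta_k\in[\tau,\upsilon]$ such that
$$\|w_k^{i_k}\|=|w_k|,\qquad z_{k+1}^{i_k}=z_k^{i_k}-\beta_kw_k^{i_k},\qquad z_{k+1}^i=z_k^i\quad(i\ne i_k).$$
We say that $i_k$ is *used* at time $k$, and we write $M_k=|w_k|$.

The next lemma is the main new ingredient. One step may increase the largest residual, but a fixed number of steps must decrease it. The induction over the number of indices is in the spirit of oscillation estimates for the Skorokhod problem [23].

**Lemma 2.5.** *Put $c=\mu\tau/(2m)$. There are $K\in\mathbb N$ and $\varepsilon_0\in(0,\mu/\Lambda]$, depending only on $m,L,\mu,\chi,\tau,\upsilon$, with the following properties.*

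*(i) Every greedy run satisfies $M_{k+1}\le(1+\alpha L)M_k+2E$.*

*(ii) If $\alpha\le\varepsilon_0$, every greedy run of length $K$ with $E\le\varepsilon_0\alpha M_0$ satisfies $M_K\le(1-cK\alpha)M_0$.*

*(iii) If $\alpha\le\varepsilon_0$, every greedy run with $E=0$, of any length, satisfies $M_k\le2e^{-c\alpha k}M_0$.*

*Proof.* Suppose that $i$ is used at time $k$ and at no time strictly between $k$ and $l>k$. Put $\phi=\Phi_iz_k-\Phi_iz_l$. Then $R_iz_l=R_iz_k-\beta_kw_k^i+\phi$, so
$$\big\|w_l^i-\big((1-\beta_k)w_k^i+\phi\big)\big\|\le2E.\tag{2.4}$$
For $l=k+1$, Lemma 2.4(i) gives $\|\phi\|\le\beta_kM_k+\alpha LM_k$. For $j\ne i_k$, it gives $\|R_jz_{k+1}-R_jz_k\|\le\alpha LM_k$. This proves (i).

For (ii), fix an integer $Q\ge7mL/c$ and put $K=Q^m$. The case $M_0=0$ follows from (i). Multiplying the inner product by a positive constant changes neither the mappings nor the listed constants, so we may assume that $M_0=1$.

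Below, $o(1)$ denotes a quantity whose size tends to zero with $\varepsilon_0$, and $o(\alpha)=\alpha\,o(1)$. All such bounds, and all constants in $O(\cdot)$, depend only on the listed constants. In particular, they are uniform over all runs.

**Step 1.** *We may assume that $M_k=1+O(\alpha)$ for all $k\le K$.*

By (i), $M_k\le1+O(\alpha)$. For small $\varepsilon_0$ it follows that
$$M_{k+1}\le M_k+2L\alpha,\qquad|z_{k+1}-z_k|\le\upsilon M_k\le1.\tag{2.5}$$
If $M_k\le1-(2L+c)K\alpha$ for some $k\le K$, then (2.5) already gives (ii). Otherwise the claim holds.

**Step 2.** *For each index $i$ that is used, there is a unit vector $e_i$ such that $w_k^i=e_i+o(1)$ whenever $i_k=i$. Moreover,*
$$M_t\le M_s-\alpha\langle G_iz_s-G_iz_t,e_i\rangle+o(\alpha)\quad\text{whenever }s\le t\text{ and }i_s=i_t=i.\tag{2.6}$$

Let $k<l$ be consecutive times at which $i$ is used. Write $w=w_k^i$, $\beta=\beta_k$ and $\tilde w=(1-\beta)w+\phi$. Expanding the squares gives
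$$\|\tilde w\|^2+\frac{1-\beta}\beta\|\tilde w-w\|^2=(1-\beta)\|w\|^2+\frac1\beta\|\phi\|^2.$$
We bound $\|\phi\|^2$ by Lemma 2.4(ii), using $z_k^i-z_l^i=\beta w$ and $|z_k-z_l|\le K$. Together with (2.4), this yields
$$M_l^2+(1-\upsilon)\|w_l^i-w_k^i\|^2\le M_k^2-2\alpha\langle G_iz_k-G_iz_l,w_k^i\rangle+o(\alpha).\tag{2.7}$$

By Step 1, $\|w_l^i-w_k^i\|=O(\sqrt\alpha)$. The index $i$ is used at most $K$ times, so we may take $e_i$ to be the direction of $w_k^i$ at its first use. Now replace $w_k^i$ by $e_i$ in the inner product in (2.7), and note that $M_l^2-M_k^2=2(M_l-M_k)+O(\alpha^2)$. Summing over consecutive uses gives (2.6).

**Step 3.** *Let $0\le a<b\le K$ and $1\le\ell\le b-a$ be integers. Suppose that every index used in $[a,b)$ is used both in $[a,a+\ell)$ and in $[b-\ell,b)$. Then, for small $\varepsilon_0$,*
$$M_b-M_a\le-2c\alpha(b-a)+7L\alpha\ell.\tag{2.8}$$

Let $\sigma_i$ be the sum of the $\beta_k$ over the uses of $i$ in $[a,b)$, and let $\sigma=\max_i\sigma_i$. Then $\sigma\ge\tau(b-a)/m$. By Step 2, $z_a^i-z_b^i=\sigma_ie_i+o(1)$ for the indices used in $[a,b)$. The other components of $z_a-z_b$ vanish. Hence $|z_a-z_b|=\sigma+o(1)>0$.

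Apply (P) to $z_a,z_b$. The index $i$ that it provides must be used in $[a,b)$, and
$$\sigma_i\langle G_iz_a-G_iz_b,e_i\rangle\ge\mu\sigma^2-o(1).$$
Since $\tau\le\sigma_i\le\sigma$, we get $\langle G_iz_a-G_iz_b,e_i\rangle\ge2c(b-a)-o(1)$.

Let $s$ and $t$ be the first and last uses of $i$ in $[a,b)$. Then $s-a\le\ell$ and $b-t\le\ell$. So (2.5) gives
$$\langle G_iz_s-G_iz_t,e_i\rangle\ge2c(b-a)-2L\ell-o(1),\qquad M_b-M_a\le M_t-M_s+4L\alpha\ell.$$
With (2.6), these inequalities prove (2.8).

**Step 4.** *Let $1\le j\le m$. If $[a,b)\subseteq[0,K)$ has length $Q^j$ and at most $j$ different indices are used in it, then*
$$M_b-M_a\le-\alpha\Big(2c-\frac{7Lj}Q\Big)Q^j.\tag{2.9}$$

For $j=1$ this is (2.8) with $\ell=1$. Let $j\ge2$, and cut $[a,b)$ into $Q$ pieces of length $\ell=Q^{j-1}$. Call a piece *full* if $j$ different indices are used in it. The induction hypothesis applies to every piece that is not full. If no piece is full, summation gives (2.9).

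Otherwise, consider the interval from the start of the first full piece to the end of the last full piece. A full piece uses every index that is used in $[a,b)$, so (2.8) applies to this interval. The pieces outside it are not full. Adding the estimates gives
$$M_b-M_a\le-\alpha\Big(2c-\frac{7L(j-1)}Q\Big)Q^j+7L\alpha Q^{j-1},$$
which is (2.9).

Taking $j=m$ proves (ii), because $7Lm/Q\le c$. Finally, when $E=0$, (i) and (ii) give
$$M_k\le(1+\alpha L)^K(1-cK\alpha)^{\lfloor k/K\rfloor}M_0\le e^{(L+c)K\alpha}e^{-c\alpha k}M_0.$$
Decreasing $\varepsilon_0$ so that $e^{(L+c)K\varepsilon_0}\le2$ proves (iii). ∎

A first consequence is a projection method for uniform P-functions whose linear rate does not depend on the dimension of $H$.

**Proposition 2.6.** *For any nonempty closed convex sets $\Omega_i\subseteq C$, problem (1.3) has a unique solution $z_*$. Take $C_i=\Omega_i$ and $W_i=I$, so that $\Phi_iz=P_{\Omega_i}(z^i-\alpha G_iz)$. If $\alpha\le\varepsilon_0$, every greedy run with $E=0$ satisfies*
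$$|z_k-z_*|\le\frac{4M_0}{\alpha\mu}\,e^{-c\alpha k}.$$

*Proof.* A run with $E=0$ stays in $D$ by convexity, so it can be continued indefinitely. By Lemma 2.5(iii), $\sum_k|z_{k+1}-z_k|\le\sum_kM_k<\infty$. Hence $z_k$ converges to a zero of the continuous mapping $R$. The zeros of $R$ are exactly the solutions of (1.3). Lemma 2.4(iii) gives uniqueness and the estimate. ∎

## 3. Strong convergence theorem

**Theorem 3.1.** *Let $A$ be a bounded linear operator on $H$, let $\gamma>0$, and let $f_1,\dots,f_m:C^m\to H$ be Lipschitz mappings such that $G$ satisfies (P). For each $i$, let $(W^i_\theta)_{\theta\in\Theta_i}$ be admissible for $\Omega_i$. Starting from $z_1\in C^m$, compute*
$$\begin{cases}p_n^i=P_C\big(\alpha_n\gamma f_i(z_n)+(I-\alpha_nA)W^i_{\theta_n^i}z_n^i\big),\quad i=1,\dots,m,\\[2pt] i_n\in\operatorname{argmax}_i\|z_n^i-p_n^i\|,\\[2pt] z_{n+1}^{i_n}=(1-\beta_n)z_n^{i_n}+\beta_np_n^{i_n},\qquad z_{n+1}^i=z_n^i\quad(i\ne i_n),\end{cases}\tag{3.1}$$
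*where $\alpha_n\in(0,1)$, $\theta_n^i\in\Theta_i$ and*

*(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(ii) $0<\tau\le\beta_n\le\upsilon<1$;*

*(iii) $|\alpha_{n+1}-\alpha_n|+\sum_i\|\theta^i_{n+1}-\theta^i_n\|=o(\alpha_n^2)$.*

*Then $\{z_n\}$ converges strongly to the unique solution $z_*$ of (1.3).*

*Proof.* Proposition 2.6 provides $z_*$. Let $\Phi_n$ and $R_n=I-\Phi_n$ now denote the full mappings (2.3) formed with $C_i=C$, $\alpha=\alpha_n$ and $W_i=W^i_{\theta_n^i}$. Take $c,K,\varepsilon_0$ from Lemma 2.5, using the smallest of the $m$ constants $\chi$. We consider only $n$ so large that $\alpha_n\le\varepsilon_0$. Put
$$\nu_n=|R_nz_n|/\alpha_n.$$

**Step 1.** *The residual bounds the distance to $z_*$.*

Since $z_*^i$ is fixed by every $W_\theta^i$, we have $|R_nz_*|\le\alpha_n|Gz_*|$. Parts (iii) and (i) of Lemma 2.4 give, for all $z\in C^m$,
$$|z-z_*|\le\frac2\mu\Big(\frac{|R_nz|}{\alpha_n}+|Gz_*|\Big),\tag{3.2}$$
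$$|\Phi_nz-z_*|\le(1+L)|z-z_*|+|Gz_*|.\tag{3.3}$$

**Step 2.** *Any $K$ consecutive steps form a greedy run with a small error.*

By (2.2), condition (iii) and the linear growth of the mappings involved, there are numbers $\xi_n=o(\alpha_n^2)$ such that
$$|\Phi_{n+1}z-\Phi_nz|\le\xi_n(1+|z|)\qquad\forall z\in C^m.$$
Condition (iii) also gives $\alpha_{n+k}/\alpha_n=1+o(\alpha_n)$ for $0\le k\le K$. By (3.2) and (3.3), $1+|z_{n+k}|$ is at most a constant times $1+\nu_n$ for these $k$. Hence there are numbers $\eta_n\to0$ with
$$|R_{n+k}z_{n+k}-R_nz_{n+k}|\le E_n:=\eta_n\alpha_n^2(1+\nu_n),\qquad0\le k\le K.$$
Thus the points $z_{n+k}$ and the vectors $w_k=R_{n+k}z_{n+k}$ form a greedy run for $R_n$. Its error is $E_n$, and $M_0=\alpha_n\nu_n$.

**Step 3.** *We show that $\nu_n\to0$.*

Fix $\delta>0$ and let $n$ be large. If $\nu_n\ge\delta$, then $E_n\le\eta_n(1+1/\delta)\alpha_nM_0\le\varepsilon_0\alpha_nM_0$. Lemma 2.5(ii) gives
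$$\nu_{n+K}\le\frac{\alpha_n}{\alpha_{n+K}}(1-cK\alpha_n)\nu_n\le\Big(1-\frac{cK\alpha_n}2\Big)\nu_n.$$
If $\nu_n<\delta$, Lemma 2.5(i) gives
$$\nu_{n+K}\le\frac{\alpha_n}{\alpha_{n+K}}(1+\alpha_nL)^K\big(\delta+2K\eta_n\alpha_n(1+\delta)\big)\le2\delta.$$

Since $\alpha_{n+1}/\alpha_n\to1$, the series $\sum\alpha_n$ diverges along every residue class modulo $K$. Along each class, $\nu_n$ therefore falls below $\delta$ at some large index and never exceeds $2\delta$ afterwards. As $\delta$ is arbitrary, $\nu_n\to0$.

**Step 4.** *Every sequence $\zeta_n\in C^m$ with $|R_n\zeta_n|=o(\alpha_n)$ converges strongly to $z_*$.*

By (3.2), $\{\zeta_n\}$ is bounded. Fix $i$, and put
$$d_n=\zeta_n^i-z_*^i,\qquad u_n=W^i_{\theta_n^i}\zeta_n^i,\qquad h_n=Au_n-\gamma f_i(\zeta_n).$$
These sequences are bounded, and $P_C(u_n-\alpha_nh_n)=\zeta_n^i+o(\alpha_n)$. By (2.1),
$$\begin{aligned}\|d_n\|^2+o(\alpha_n)&=\|P_C(u_n-\alpha_nh_n)-z_*^i\|^2\\&\le\|d_n\|^2-\chi\|\zeta_n^i-u_n\|^2-2\alpha_n\langle h_n,u_n-z_*^i\rangle+\alpha_n^2\|h_n\|^2.\end{aligned}$$
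It follows that $\zeta_n^i-u_n\to0$ and $\limsup_n\langle h_n,u_n-z_*^i\rangle\le0$. Consequently,
$$\limsup_n\langle G_i\zeta_n,d_n\rangle\le0.\tag{3.4}$$

Let $x$ be the weak limit of a subsequence of $\{\zeta_n^i\}$. Along a further subsequence, $\theta_n^i\to\theta\in\Theta_i$. By (2.2), $\zeta_n^i-W^i_\theta\zeta_n^i\to0$ along it, so $x\in\Omega_i$ by demiclosedness. Now (1.3) gives
$$\liminf_n\langle G_iz_*,d_n\rangle\ge0.\tag{3.5}$$

By (3.4) and (3.5), $\limsup_n\langle G_i\zeta_n-G_iz_*,\zeta_n^i-z_*^i\rangle\le0$ for every $i$. Condition (P) then gives $|\zeta_n-z_*|\to0$.

By Step 3, we may take $\zeta_n=z_n$. ∎

For two sequences we obtain the following result in the setting of [4].

**Corollary 3.2.** *Let $F_k,a_k,B_j,\lambda,\epsilon$ be as in Lemma 2.3, with $\Omega_1=\bigcap_kEP(F_k)$ and $\Omega_2=\bigcap_jVI(C,B_j)$ nonempty. Let $f,g:C\to H$ be Lipschitz, and suppose that $G(x,y)=(Ax-\gamma f(y),Ay-\gamma g(x))$ satisfies (P). Generate $\{x_n\}$ and $\{y_n\}$ by the greedy form of (1.1), with*
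$$u_n=\sum_ka_kT_{r_n}^{F_k}x_n,\qquad v_n=P_C\Big(I-\lambda\sum_jb_n^jB_j\Big)y_n.$$
*Assume conditions (i) and (ii) of Theorem 3.1. Assume also that $r_n\in[\epsilon,1/\epsilon]$, $b_n^j\ge\epsilon$, $\sum_jb_n^j=1$, and that the increments of $\alpha_n,r_n,b_n^j$ are $o(\alpha_n^2)$. Then $x_n\to x_*$ and $y_n\to y_*$, where $(x_*,y_*)$ is the unique solution of*
$$x_*=P_{\Omega_1}\big(x_*-Ax_*+\gamma f(y_*)\big),\qquad y_*=P_{\Omega_2}\big(y_*-Ay_*+\gamma g(x_*)\big).$$
*Condition (P) holds if $A$ is strongly positive and $f,g$ have Lipschitz constants $\rho_1,\rho_2>0$ with $\gamma^2\rho_1\rho_2<\bar\gamma^2$. In particular, it holds under (1.2).*

*Proof.* Convergence follows from Lemma 2.3 and Theorem 3.1. For the last assertion, let $q_1,q_2$ be the two inner products in (P), and put $s=\|x-\tilde x\|$ and $t=\|y-\tilde y\|$. Then $q_1\ge\bar\gamma s^2-\gamma\rho_1st$ and $q_2\ge\bar\gamma t^2-\gamma\rho_2st$. Hence
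$$(\rho_1+\rho_2)\max\{q_1,q_2\}\ge\rho_2q_1+\rho_1q_2\ge(\bar\gamma-\gamma\sqrt{\rho_1\rho_2})(\rho_2s^2+\rho_1t^2).\qquad∎$$

Irregular controls can be handled by holding them fixed for several steps.

**Corollary 3.3.** *In Theorem 3.1, replace (i) and (iii) by the single condition $\alpha_n\to0$. Obtain $z_{n+1}$ from $z_n$ by performing step (3.1) $\lceil\alpha_n^{-2}\rceil$ times with the controls of index $n$. Then $z_n\to z_*$ strongly.*

*Proof.* Steps 1 and 4 above use only $\alpha_n\to0$. For large $n$, Lemma 2.5(iii) and (3.3) give
$$\frac{|R_nz_{n+1}|}{\alpha_n}\le\frac2{\alpha_n}e^{-c/\alpha_n}|R_nz_n|\le\eta_n(1+|z_n-z_*|),\qquad\eta_n\to0.$$
By (3.2), $|z_{n+1}-z_*|\le\frac12|z_n-z_*|+\text{const}$ for large $n$. So $\{z_n\}$ is bounded, and $|R_nz_{n+1}|=o(\alpha_n)$. Apply Step 4 with $\zeta_n=z_{n+1}$. ∎

We next show that (P) cannot be weakened without losing uniform well-posedness. Every nonempty closed convex $\Omega\subseteq C$ occurs as a solution set in Lemma 2.3: take $B=I-P_\Omega$, or $F(x,y)=\langle Bx,y-x\rangle$. In finite dimensions, the implication (a)⇒(b) below is classical [16].

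**Theorem 3.4.** *For an $L$-Lipschitz mapping $G:C^m\to H^m$, where $L>0$, the following are equivalent.*

*(a) $G$ satisfies (P) for some $\mu>0$.*

*(b) There is $\kappa>0$ with the following property. For all nonempty closed convex $\Omega_i\subseteq C$ and all $q\in H^m$, problem (1.3) for $G-q$ has a unique solution $z(q)$, and $|z(q)-z(\tilde q)|\le\kappa|q-\tilde q|$ for all $q,\tilde q$.*

*Proof.* Assume (a). Proposition 2.6, applied with $A=0$, $\gamma=1$ and $f_i=q^i-G_i$, gives existence and uniqueness. Put $d=z(q)-z(\tilde q)$. Adding the two variational inequalities for each $i$ gives
$$\langle G_iz(q)-G_iz(\tilde q),d^i\rangle\le|q-\tilde q|\,|d|.$$
So (b) holds with $\kappa=1/\mu$.

Assume (b), and let $d=\tilde z-z\ne0$. Put $\delta=\min\{1,1/(2\kappa L)\}$ and $J=\{i:\|d^i\|\ge\delta|d|\}$. Define $\zeta^i=\tilde z^i$ for $i\in J$ and $\zeta^i=z^i$ otherwise. Then $|\zeta-z|=|d|$ and $|\zeta-\tilde z|\le\delta|d|$.

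Let $\Omega_i$ be the segment $[z^i,\zeta^i]$ and let $q=Gz$, so that $z(q)=z$. For $i\in J$ put
$$e_i=d^i/\|d^i\|,\qquad s_i=\max\{0,\langle G_i\zeta-G_iz,e_i\rangle\},\qquad\tilde q^i=q^i+s_ie_i.$$
For $i\notin J$ put $\tilde q^i=q^i$. Since $\langle G_i\zeta-\tilde q^i,e_i\rangle\le0$ for $i\in J$, we have $z(\tilde q)=\zeta$. By (b), $s_i\ge|d|/\kappa$ for some $i\in J$. For this index,
$$\langle G_i\tilde z-G_iz,d^i\rangle\ge\|d^i\|\Big(\frac1\kappa-L\delta\Big)|d|\ge\frac\delta{2\kappa}|d|^2.\qquad∎$$

## 4. Examples

**Example 4.1** (negative feedback of any size). Let $A$ be strongly positive, let $h\in H$, and let $\varphi,\psi:\mathbb R\to\mathbb R$ be nondecreasing and Lipschitz. Put
$$\gamma f(y)=\varphi(\langle y,h\rangle)h,\qquad\gamma g(x)=-\psi(\langle x,h\rangle)h.\tag{4.1}$$
Then (P) holds, however large the Lipschitz constants are.

*Solution.* Use $q_1,q_2,s,t$ from the proof of Corollary 3.2. Let $\ell\ge\bar\gamma$ be a Lipschitz constant of both $\gamma f$ and $\gamma g$. If $\min\{s,t\}\le\frac{\bar\gamma}{2\ell}\max\{s,t\}$, the index with the larger increment has $q_i\ge\frac{\bar\gamma}2\max\{s,t\}^2$.

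Otherwise, consider the product $\langle x-\tilde x,h\rangle\langle y-\tilde y,h\rangle$. If it is nonpositive, then $q_1\ge\bar\gamma s^2$. If it is nonnegative, then $q_2\ge\bar\gamma t^2$. Thus (P) holds with $\mu=\bar\gamma^3/(4\ell^2)$. ∎

The next example shows that Corollary 3.2 is false for the simultaneous iteration (1.1). It is in the spirit of Fitts' oscillating feedback systems [24].

**Example 4.2.** Let $C=H$, $F_k=0$ and $B_j=0$. There are a real Hilbert space $H$, a non-self-adjoint strongly positive $A$, a coupling (4.1), starting points $x_1,y_1$ and a number $\bar\sigma>0$ with the following property. If $\sigma_n=\alpha_n\beta_n\le\bar\sigma$ for all $n$ and $\sum_n\sigma_n=\infty$, then neither sequence in (1.1) converges weakly.

*Solution.* **Step 1.** *The data.*

The function $\omega\mapsto\int_2^3\cos(\omega s)\,ds$ is continuous, exceeds $-1$ everywhere, and tends to $0$ at infinity. It is therefore bounded below by $-a$ for some $a\in(0,1)$. Put
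$$\delta=\frac{1-a}4,\qquad\varphi(s)=\psi(s)=\max\{-1,\min\{1,2s/\delta\}\}.$$
Let $H=L^2((-S,S);\mathbb C)$, with the real part of its usual inner product. Define
$$(Ax)(\omega)=(\bar\gamma+\mathrm i\omega)x(\omega),\qquad h(\omega)=\Big[\frac1\pi\Big(1-\frac{|\omega|}S\Big)\Big(a+\int_2^3\cos(\omega s)\,ds\Big)\Big]^{1/2}.$$
Then $A$ is bounded and $\langle Ax,x\rangle=\bar\gamma\|x\|^2$.

Let $\mathcal F(t)=\frac1{2\pi}\int_{-S}^S(1-|\omega|/S)\cos(\omega t)\,d\omega$ be the Fejér kernel. It is an even probability density and an approximate identity as $S\to\infty$. We have
$$k(t):=\langle e^{-tA}h,h\rangle=e^{-\bar\gamma t}\Big(2a\mathcal F(t)+\int_2^3\big(\mathcal F(t-s)+\mathcal F(t+s)\big)ds\Big).$$
Let $\varrho$ be the probability density on $[0,\delta]$ proportional to $\mathcal F$. Choose $S$ large, and then $\bar\gamma>0$ small, so that
$$\|k-a\varrho-\mathbf 1_{[2,3]}\|_{L^1(0,\infty)}\le\delta/4.\tag{4.2}$$
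Take $x_1=-A^{-1}h$ and $y_1=A^{-1}h$.

**Step 2.** *Two switching rules.*

Put $t_n=\sum_{j<n}\sigma_j$. On $[t_n,t_{n+1})$ define
$$p(t)=\varphi(\langle y_n,h\rangle),\qquad q(t)=-\varphi(\langle x_n,h\rangle).$$
For $t<0$ put $p=-1$ and $q=1$. The first line of (1.1) reads $x_{n+1}=(I-\sigma_nA)x_n+\sigma_np(t_n)h$.

The function $X(t)=\int_0^\infty e^{-sA}h\,p(t-s)\,ds$ satisfies $X(0)=x_1$, $\|X\|\le\|h\|/\bar\gamma$ and $X'=-AX+ph$. So $X(t_n)$ obeys the same recursion up to an error $O(\sigma_n^2)$. Since $\|I-\sigma_nA\|\le1-\bar\gamma\sigma_n/2$ for small $\bar\sigma$, induction gives $\|x_n-X(t_n)\|=O(\bar\sigma)$. The constant depends only on $A$ and $h$. The same argument applies to $y_n$, with $q$ in place of $p$.

Put
$$\hat p(t)=\int_{t-3}^{t-2}p(s)\,ds,\qquad\bar p_n=\int_0^\delta\varrho(s)p(t_n-s)\,ds\in[-1,1],$$
and define $\hat q,\bar q_n$ in the same way. The functions $\hat p,\hat q$ are $2$-Lipschitz. By (4.2), for sufficiently small $\bar\sigma<1$ and all $t\in[t_n,t_{n+1})$,
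$$|\langle x_n,h\rangle-\hat p(t)-a\bar p_n|\le\delta/2,\qquad|\langle y_n,h\rangle-\hat q(t)-a\bar q_n|\le\delta/2.$$
Hence
$$\pm(\hat q(t)+a\bar q_n)\ge\delta\ \Rightarrow\ p(t)=\pm1,\qquad\pm(\hat p(t)+a\bar p_n)\ge\delta\ \Rightarrow\ q(t)=\mp1.\tag{4.3}$$
These rules are invariant under the substitution $(p,q)\mapsto(-q,p)$.

**Step 3.** *The switching never stops.*

Call a pair $(p,q)$ satisfying (4.3) *ready at* $s\ge0$ if
$$p=-1\text{ on }[s-3,s-\delta),\qquad q=1\text{ on }[s-2,s),\qquad\hat q(s)\ge\delta-a.$$
Our pair is ready at $0$. We claim that if $(p,q)$ is ready at $s$, then $(-q,p)$ is ready at some $s'\ge s+2$.

Let $s_1\le\infty$ be the first time after $s$ at which $\hat p=-a-\delta$. Since $\hat p=-1$ on $[s,s+2-\delta]$,
$$s_1\ge s+2-\delta+\frac{1-a-\delta}2\ge s+2.$$
By (4.3), $q=1$ on $[s,s_1)$, and hence on $[s-2,s_1)$. Thus $\hat q$ is nondecreasing on $[s,s_1+2)$ and equals $1$ on $[s+1,s_1+2)$.

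For $t\in[s,s+1]$ we have $\bar q_n=1$ and $\hat q(t)\ge\delta-a$. For $t\in[s+1,s_1+2)$ we have $\hat q(t)+a\bar q_n\ge1-a\ge\delta$. So (4.3) gives $p=1$ on $[s,s_1+2)$.

It follows that $\hat p(s+3)=1$. Hence $\hat p(s+\frac52)\ge0$ and $s_1\le s+\frac52$. On $(s+2,s+3-\delta)$ we have $\hat p'(t)=p(t-2)-p(t-3)=2$. Put $s'=s_1+\delta$, which is at most $s+3-\delta$. Then
$$-q=-1\text{ on }[s'-3,s'-\delta),\qquad p=1\text{ on }[s'-2,s'),\qquad\hat p(s')=\delta-a.$$
This proves the claim.

Two applications of the claim replace $(p,q)$ by $(-p,-q)$. Therefore each of $p,q$ takes both values $\pm1$ at arbitrarily late times. Since $\varphi$ is continuous, neither $\langle x_n,h\rangle$ nor $\langle y_n,h\rangle$ converges. ∎

**Example 4.3.** With three sequences, simultaneous updating fails even for $A=I$ and a linear coupling. Let $C=H=\mathbb R$, $W^i_\theta=I$, $\gamma=1$ and $f_i(z)=-3z^{i+1}$, with indices taken modulo $3$.

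*Solution.* Signs cannot alternate around an odd cycle. So every $d\ne0$ has an index with $d^i\ne0$ and $d^id^{i+1}\ge0$, and for this index $d^iG_id>0$. Homogeneity and compactness give (P). By Theorem 3.1, the greedy iteration converges to $0$.

On the plane $z^1+z^2+z^3=0$ we have $\langle Gz,z\rangle=-\frac12\|z\|_2^2$. This plane is invariant under the simultaneous step $z\mapsto z-\alpha_n\beta_nGz$, which multiplies the Euclidean norm by at least $1+\alpha_n\beta_n/2$. With the same controls, the simultaneous iterates from any nonzero point of this plane are unbounded. ∎

**Remark 4.4.** In Examples 4.2 and 4.3, $G$ is not strongly monotone for any equivalent inner product. Otherwise $I-\sigma G$ would have Lipschitz constant at most $1-c'\sigma$ in that norm, for some $c'>0$ and all small $\sigma$. The simultaneous iteration would then converge. Thus no reweighting of the product space brings these examples under the viscosity theorems for strongly monotone operators.

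## 5. Conclusion

With greedy updating, the contraction hypothesis (1.2) can be replaced by (P), for any finite number of sequences. Among Lipschitz couplings, (P) is exactly the condition for uniform well-posedness of the limit problem. The method requires either slowly varying controls or repeated steps.

Simultaneous updating can diverge under (P). Our two-sequence example uses a non-self-adjoint $A$, and we do not decide whether such an example exists when $A$ is self-adjoint.
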